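# Alternating Directions With Random Penalties For Convex and Block-Angular Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the method of alternating directions with random penalty matrices that need not settle to a limit. For convex problems with a saddle point and solvable subproblems, we prove almost sure convergence (weak convergence in Hilbert space) when the penalty is a uniformly positive definite matrix of summable variation times a random scalar $\lambda$. Given the past, $\lambda$ and $1/\lambda$ must have equal means and second moments at most $M<2$. The factors need not be bounded above or away from zero; if they are, $M=2$ is allowed. The constant 2 is best possible, both for almost sure convergence in Hilbert space and for mean-square boundedness in finite dimensions. A common factor is also necessary: with three or more constraints, any i.i.d. diagonal penalties that are bounded above and away from zero, and are not multiples of one fixed matrix, cause almost sure divergence on some problem. We apply the results to three block-angular splittings.

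## 1 Introduction

Three decomposition algorithms for block-angular optimization were obtained by De Leone, Meyer and Kontogiorgis [5] from the method of Alternating Directions (ADI, now usually called ADMM). All three rest on Theorem 3.1 of [5]. That theorem asserts convergence for every sequence of diagonal penalty matrices bounded above and away from zero, and its proof is deferred to a thesis. The hypothesis turns out to be insufficient, as a short example below shows. The general convergence theorems established since then require penalties of summable variation, and such penalties tend to a limit.

We prove the conclusions of that theorem for penalties that fluctuate with undiminished amplitude forever, and that may be unbounded. The fluctuation is a random scalar factor subject to a balance condition and a second-moment bound. We then show that the constant in this bound cannot be increased, and that the common factor cannot be replaced by separate factors for the individual constraints. For bounded i.i.d. diagonal penalties whose logarithm has a symmetric law, these results combine into necessary and sufficient conditions.

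Section 2 recalls the block-angular problem. Section 3 states the results and compares them with earlier work. Convergence is proved in section 4 and divergence in section 5. In section 6 we return to the three splittings.

Our notation is as follows. Vectors belong to real separable Hilbert spaces, a matrix is a bounded linear operator, and $A^T$ is its adjoint. Weak convergence, written $\rightharpoonup$, is ordinary convergence in the finite-dimensional setting of [5]. A penalty matrix $H$ is symmetric and positive definite with bounded inverse, and $\|y\|_H^2:=\langle y,Hy\rangle$. Scalar or diagonal penalties are called *bounded* if all their entries lie in a fixed compact subset of $(0,\infty)$. The index $t$ counts iterations, $\{\mathcal F_t\}$ is a filtration, and $E_t$ is expectation given $\mathcal F_t$.

## 2 The convex block-angular (CBA) problem

Problem (**CBA**) is

$$\min\ \sum_{i=1}^K f_{[i]}(x_{[i]})\quad\text{subject to}\quad x_{[i]}\in\mathcal B_{[i]}\ \ (i=1,\dots,K),\qquad \sum_{i=1}^K D_{[i]}x_{[i]}\le d. \tag{1}$$

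The vectors are finite-dimensional, each $f_{[i]}$ is finite-valued and convex, and

$$\mathcal B_{[i]}:=\{x_{[i]}\mid A_{[i]}x_{[i]}=b_{[i]},\ 0\le x_{[i]}\le u_{[i]}\}.$$

The case of convex linear-quadratic $f_{[i]}$ is denoted by (**LQ**). We write $h_{[i]}$ for the sum of $f_{[i]}$ and the indicator function of $\mathcal B_{[i]}$. The splittings of [5] recast (1) in the form considered next.

## 3 The method of Alternating Directions with random penalties

Let $G_1$ and $G_2$ be closed, proper and convex, and consider

$$\min_{x,z}\ G_1(x)+G_2(z)\quad\text{subject to}\quad Ax+b=Bz. \tag{2}$$

From a fixed starting point $(z^0,p^0)$, the ADI method computes

$$x^{t+1}\in\operatorname*{argmin}_x\ G_1(x)+\langle p^t,Ax\rangle+\tfrac12\|Ax+b-Bz^t\|^2_{\Lambda^t}, \tag{3}$$

$$z^{t+1}\in\operatorname*{argmin}_z\ G_2(z)-\langle p^t,Bz\rangle+\tfrac12\|Ax^{t+1}+b-Bz\|^2_{\Lambda^t}, \tag{4}$$

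$$p^{t+1}=p^t+\Lambda^t(Ax^{t+1}+b-Bz^{t+1}). \tag{5}$$

(The factor $\frac12$ is missing from displays (7)–(8) of [5]. It is present in the augmented Lagrangian there and in the derivations of the splittings.)

We call (2) *admissible* if the Lagrangian $G_1(x)+G_2(z)+\langle p,Ax+b-Bz\rangle$ has a saddle point and the subproblems (3) and (4) are solvable. Their minimizers need not be unique.

**Proposition 3.1 (Boundedness is not enough)** *For every $\kappa>1$ there are an admissible problem with $x,z\in\mathbb R^2$, a starting point, and a periodic sequence $\Lambda^t\in\{I,\kappa I\}$ for which $\{Bz^t\}$ is unbounded.*

We therefore consider penalties of the form

$$\Lambda^t=\lambda_tH^t,$$

where the penalty matrix $H^t$ is $\mathcal F_t$-measurable and the scalar $\lambda_t>0$ is $\mathcal F_{t+1}$-measurable. Both $H^t$ and the law of $\lambda_t$ may depend on the earlier iterates. We assume that, almost surely:

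**(A1)** $H^t\succeq cI$ for some $c>0$ and all $t$, and $\sum_t\|H^{t+1}-H^t\|<\infty$.

**(A2)** $E_t\lambda_t=E_t\lambda_t^{-1}$, $\ E_t\lambda_t^2\le M$ and $E_t\lambda_t^{-2}\le M$ for all $t$, where $M$ is a constant.

**Theorem 3.2 (Convergence of ADI with random penalties)** *Let (2) be admissible and let (A1) and (A2) hold. Suppose that $M<2$, or that $M=2$ and the factors $\lambda_t$ are bounded. Then, with probability one:*

*(i) $Ax^t+b-Bz^t\to0$, and $Bz^t\rightharpoonup\bar w$ for some $\bar w$.*

*(ii) $G_1(x^t)+G_2(z^t)$ tends to the optimal value of (2).*

*(iii) $p^t\rightharpoonup\bar p$, where $\bar p$ is an optimal multiplier for (2).*

*(iv) Replace $p^t$ by $\bar p$, and replace $Bz^t$ in (3) and $Ax^{t+1}+b$ in (4) by $\bar w$. For any penalty matrix, any pair of minimizers of these two problems solves (2).*

For i.i.d. scalar penalties $\mu_t$, the equality in (A2) is only a normalization: take $H^t=(E\mu_0/E\mu_0^{-1})^{1/2}I$. The theorem covers, for example, i.i.d. lognormal penalties whose logarithm has positive variance less than $\frac12\ln2$. Almost every such sequence is dense in $(0,\infty)$.

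Earlier theorems for general convex problems correspond to $\lambda_t\equiv1$. Kontogiorgis and Meyer [10] treat ultimately monotone matrices. He, Yang and Wang [8] and He, Liao, Han and Yang [7] allow summable changes of scalar and matrix penalties. Summable variation also underlies the variable-step Douglas–Rachford theorems of Lorenz and Tran-Dinh [12] and of Atenas, Bauschke, Dao and Tam [2]. The bounded nondecreasing penalties used in the experiments of [5] satisfy (A1), so Proposition 3.1 does not affect those experiments.

Two recent papers drop summability under additional assumptions. Xiao and Razaviyayn [18] obtain best-iterate residual decay when the iterates are assumed bounded and the total variation of the penalty grows sublinearly. Zaupa and Johansson [19] prove convergence for strongly convex quadratic programs with full-row-rank constraints, when the updates are infrequent relative to a problem-dependent rate. In Theorem 3.2 the total variation may grow linearly, boundedness of $(Bz^t,p^t)$ is a conclusion, and the conditions on the penalties involve no problem data. The randomized methods of [4] and [9] sample blocks of variables and keep the penalty fixed.

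More can be said about the speed of convergence in two cases.

**Corollary 3.3 (Rates)** *Under the assumptions of Theorem 3.2, the following hold almost surely, with constants that depend on the sample path.*

*(i) Let $H^t$ be constant. The average of $(x^{t+1},z^{t+1})$, $1\le t\le T$, with weights proportional to $\lambda_t$ has constraint violation and objective error $O(1/T)$.*

*(ii) Let $M<2$, let the spaces be finite-dimensional, and let the graphs of $\partial G_1$ and $\partial G_2$ be finite unions of polyhedra. Then $(Ax^t,Bz^t,p^t)$ converges R-linearly.*

The next two theorems show the limits of any extension. In both, the problem is supplied together with a starting point.

**Theorem 3.4 (The constant 2 is optimal)** *Let $\Lambda^t=\lambda_tI$, with bounded i.i.d. factors satisfying $E\lambda_0=E\lambda_0^{-1}$. Put $\bar M:=\frac12(E\lambda_0^2+E\lambda_0^{-2})$. In each case below there is an admissible problem with $A=B=I$ and the stated behavior.*

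*(i) If $\bar M>2$: a problem in $\mathbb R^2$ for which $E\|(z^t,p^t)\|^2\to\infty$.*

*(ii) If $\bar M>2$: a problem in $\ell^2$ for which $\{(z^t,p^t)\}$ is almost surely unbounded.*

*(iii) If $\bar M>3$: a problem in $\mathbb R^2$ for which $\|(z^t,p^t)\|\to\infty$ almost surely.*

**Theorem 3.5 (A common factor is necessary)** *Let $m\ge3$ and let $\Lambda^t$ be bounded i.i.d. diagonal $m\times m$ penalties. Suppose that the ratio of some two diagonal entries is not almost surely constant. Then there is an admissible problem in $\mathbb R^m$ for which, almost surely, $\|(z^t,p^t)\|\to\infty$ geometrically. One can take $A=B=I$, $G_1$ strongly convex with Lipschitz gradient, and $G_2$ the indicator function of a hyperplane.*

The fluctuations in Theorem 3.5 may be arbitrarily small. Combining the three theorems gives exact conditions.

**Corollary 3.6 (Exact conditions for symmetric laws)**

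*(i) Let $m\ge3$, and let $\Lambda^t$ be bounded i.i.d. diagonal $m\times m$ penalties such that the law of $\log\Lambda^t$ is symmetric about its mean $\log H$. The following are equivalent:*

- *For every admissible finite-dimensional problem with $m$ constraints and every starting point, $(Bz^t,p^t)$ is bounded in mean square and the conclusions of Theorem 3.2 hold.*
- *$\Lambda^t=\lambda_tH$ almost surely, for scalars $\lambda_t$ with $E\lambda_t^2\le2$.*

*(ii) Let $\Lambda^t=\lambda_tI$, with bounded i.i.d. factors such that $\lambda_t$ and $1/\lambda_t$ have the same law. The conclusions of Theorem 3.2 hold for every admissible problem in Hilbert space and every starting point if and only if $E\lambda_t^2\le2$.*

For log-uniform scalar penalties on an interval whose endpoints have ratio $\kappa$, the moment condition reads $\kappa-\kappa^{-1}\le4\ln\kappa$, that is, $\kappa\le8.82\ldots$

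## 4 Convergence of the method

### 4.1 Derivation of the basic inequality

We first pass to the constraint space. Let $f$ and $g$ be the closures of the convex functions

$$y\mapsto\inf\{G_1(x)\mid Ax+b=y\},\qquad w\mapsto\inf\{G_2(z)\mid Bz=w\}.$$

Suppose that $-A^Tq\in\partial G_1(x)$ and $y=Ax+b$. The affine function $G_1(x)-\langle q,\cdot-y\rangle$ minorizes the first infimum and equals it at $y$. Hence $f(y)=G_1(x)$ and $-q\in\partial f(y)$. Similarly, $B^Tp\in\partial G_2(z)$ implies $g(Bz)=G_2(z)$ and $p\in\partial g(Bz)$.

Applied to a saddle point, this shows that $f$ and $g$ are proper and that

$$\mathcal S:=\{(w,p)\mid -p\in\partial f(w),\ p\in\partial g(w)\}$$

is nonempty. Let $\mathrm{opt}$ be the optimal value of (2). For every $(w^*,p^*)\in\mathcal S$, the point $w^*$ minimizes $f+g$, and

$$f(y)+g(w)+\langle p^*,y-w\rangle\ge f(w^*)+g(w^*)=\mathrm{opt}\qquad\text{for all }y,w. \tag{6}$$

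In particular, $p^*$ is an optimal multiplier.

For $t\ge1$ define

$$y^t:=Ax^t+b,\quad w^t:=Bz^t,\quad r^t:=y^t-w^t,\quad s^t:=\Lambda^{t-1}B(z^t-z^{t-1}),\quad q^t:=p^t+s^t.$$

The optimality conditions for (3) and (4) are $-A^Tq^t\in\partial G_1(x^t)$ and $B^Tp^t\in\partial G_2(z^t)$. Therefore

$$-q^t\in\partial f(y^t),\quad p^t\in\partial g(w^t),\quad f(y^t)=G_1(x^t),\quad g(w^t)=G_2(z^t). \tag{7}$$

Thus $y^t$ and $w^t$ are values of proximal maps of $f$ and $g$. The five vectors above and $p^t$ are consequently $\mathcal F_t$-measurable, whichever minimizers are selected.

We compare the steps that different values $\mu>0$ of the factor would produce. Put

$$\Phi_t(\mu):=g(w^t)-\mathrm{opt}+\min_\delta\Big\{f(w^t+\delta)+\langle p^t,\delta\rangle+\frac\mu2\|\delta\|_{H^t}^2\Big\}.$$

This is a form of the Douglas–Rachford envelope of Patrinos, Stella and Bemporad [14], regarded here as a function of the penalty. Let $\delta_t(\mu)$ be the minimizer, so that $\delta_t(\lambda_t)=y^{t+1}-w^t$, and set

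$$e_t(\mu):=\delta_t(\mu)-r^t-(\mu H^t)^{-1}s^t,\qquad \xi_t:=\lambda_t-\lambda_t^{-1}.$$

Let $\eta_t\ge0$ be the least number with $(1+\eta_t)^{-1}H^t\preceq H^{t+1}\preceq(1+\eta_t)H^t$. Under (A1), $\sum_t\eta_t<\infty$ and $H^t$ converges in norm to a penalty matrix $H^\infty$.

For $(w^*,p^*)\in\mathcal S$ define

$$W_t:=\|w^t-w^*\|^2_{H^t}+\|r^t\|^2_{H^t}+\|p^t-p^*\|^2_{(H^t)^{-1}}+\|s^t\|^2_{(H^t)^{-1}},$$

$$F_t:=f(y^t)+g(w^t)+\langle p^*,r^t\rangle-\mathrm{opt},$$

$$N_t:=2\lambda_tF_{t+1}+2\min\{\lambda_t,\lambda_t^{-1}\}\langle r^{t+1},s^{t+1}\rangle+\xi_t\int_1^{\lambda_t}\|e_t(\mu)\|^2_{H^t}\,d\mu.$$

All three terms of $N_t$ are nonnegative. For the first this is (6). For the second it is monotonicity of $\partial g$, since $\langle r^{t+1},s^{t+1}\rangle=\langle p^{t+1}-p^t,w^{t+1}-w^t\rangle$. For the third, $\xi_t$ has the sign of $\lambda_t-1$.

**Lemma 4.1 (One step with an arbitrary factor)** *For $t\ge1$ there is a finite $\mathcal F_t$-measurable number $\ell_t$, the same for all $(w^*,p^*)\in\mathcal S$, such that*

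$$\frac{W_{t+1}}{1+\eta_t}+N_t\le W_t+\xi_t\ell_t-(2-\lambda_t^2)\|r^t\|^2_{H^t}-(2-\lambda_t^{-2})\|s^t\|^2_{(H^t)^{-1}}. \tag{8}$$

*Proof.* Change variables by $y\mapsto(H^t)^{1/2}(y-w^*)$ and $p\mapsto(H^t)^{-1/2}(p-p^*)$. Subtract from $f$ and $g$ their supporting affine functions at $w^*$ with slopes $-p^*$ and $p^*$. We may then assume that $H^t=I$, $(w^*,p^*)=0$, and $f,g\ge0=f(0)=g(0)$. The function $\Phi_t$ is unchanged. We drop the index $t$ and write $+$ for $t+1$.

*Step 1: the step actually taken.* We have $p^+-p=\lambda r^+$, $w^+-w=s^+/\lambda$, and $\delta:=\delta(\lambda)=r^++s^+/\lambda$. By (7), the numbers

$$\beta_1:=g(w^+)-g(w)-\langle p,w^+-w\rangle,\qquad \beta_2:=g(w)-g(w^+)+\langle p^+,w^+-w\rangle$$

are nonnegative. Their sum is $\langle r^+,s^+\rangle$, so

$$\frac\lambda2\|\delta\|^2=\frac\lambda2\|r^+\|^2+\frac1{2\lambda}\|s^+\|^2+\beta_1+\beta_2. \tag{9}$$

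Substituting (9) and the definition of $\beta_1$ into $\Phi(\lambda)=g(w)+f(y^+)+\langle p,\delta\rangle+\frac\lambda2\|\delta\|^2$ gives

$$2\lambda\Phi(\lambda)=\|p^+\|^2-\|p\|^2+\|s^+\|^2+2\lambda(F^++\beta_2). \tag{10}$$

Next, evaluate the subgradient inequalities at $y^+$ and $w^+$ at the origin. They give

$$f(y^+)\le-\langle p+\lambda\delta,w+\delta\rangle,\qquad g(w)\le\langle p^+,w\rangle+\beta_2.$$

Hence $\Phi(\lambda)\le\beta_2-\langle s^+,w\rangle-\frac\lambda2\|\delta\|^2$. By (9),

$$-\frac2\lambda\Phi(\lambda)\ge\|w^+\|^2-\|w\|^2+\|r^+\|^2+\frac2\lambda\beta_1. \tag{11}$$

*Step 2: dependence on the factor.* We have $-(p+\mu\delta(\mu))\in\partial f(w+\delta(\mu))$ and $-(p+s)\in\partial f(w+r)$. Monotonicity gives $\langle\delta(\mu)-r,\delta(\mu)-s/\mu\rangle\le0$, which is equivalent to

$$\|\delta(\mu)\|^2+\|e(\mu)\|^2\le\|r\|^2+\mu^{-2}\|s\|^2. \tag{12}$$

Monotonicity also gives $\langle\delta(\mu)-\delta(\mu'),\mu\delta(\mu)-\mu'\delta(\mu')\rangle\le0$, whence

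$$\mu\|\delta(\mu)-\delta(\mu')\|\le|\mu-\mu'|\,\|\delta(\mu')\|. \tag{13}$$

By the definition of $\Phi$, its difference quotient between $\mu$ and $\mu'$ lies between $\frac12\|\delta(\mu)\|^2$ and $\frac12\|\delta(\mu')\|^2$. With (13), this yields the familiar formula $\Phi'(\mu)=\frac12\|\delta(\mu)\|^2$. By (12), the function

$$\Psi(\mu):=2\Phi(\mu)-\mu\|r\|^2+\mu^{-1}\|s\|^2$$

therefore satisfies $\Psi'(\mu)\le-\|e(\mu)\|^2$.

Put $\ell:=\Psi(1)$, which does not depend on $(w^*,p^*)$. Since $\xi$ has the sign of $\lambda-1$, integration gives

$$2\xi\Phi(\lambda)\le\xi\ell+(\lambda^2-1)\|r\|^2+(\lambda^{-2}-1)\|s\|^2-\xi\int_1^\lambda\|e(\mu)\|^2d\mu. \tag{14}$$

Add (10) and (11), and apply (14). Then (8) follows, because

$$\frac{W_{t+1}}{1+\eta_t}\le\|w^+\|^2+\|r^+\|^2+\|p^+\|^2+\|s^+\|^2.\qquad\blacksquare$$

### 4.2 Convergence of the residuals

We use the following case of the Robbins–Siegmund theorem [15]. Let $X_t,Y_t,Z_t$ be nonnegative, finite and adapted, with $E_tX_{t+1}\le X_t-Y_t+Z_t$ and $\sum Z_t<\infty$ almost surely. Then, almost surely, $X_t$ has a finite limit and $\sum Y_t<\infty$.

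**Lemma 4.2 (Residuals vanish)** *Under the assumptions of Theorem 3.2, fix $(w^*,p^*)\in\mathcal S$. Almost surely, $W_t$ has a finite limit, $\sum N_t<\infty$, $r^t\to0$ and $s^t\to0$.*

*Proof.* Put $\Theta_t:=\prod_{1\le i<t}(1+\eta_i)$, which is $\mathcal F_t$-measurable and has a finite limit. Put also

$$R_t:=(2-E_t\lambda_t^2)\|r^t\|^2_{H^t}+(2-E_t\lambda_t^{-2})\|s^t\|^2_{(H^t)^{-1}}\ge0.$$

Since $E_t\xi_t=0$, inequality (8) gives

$$E_t\big[W_{t+1}/\Theta_{t+1}\big]\le(W_t-R_t-E_tN_t)/\Theta_t. \tag{15}$$

Thus $W_t$ converges and $\sum(R_t+E_tN_t)<\infty$. A second application of the theorem, to $X_t=\sum_{i<t}N_i$, gives $\sum N_t<\infty$. If $M<2$, the proof is complete because $R_t\to0$.

Now let $M=2$, and let the factors lie in a compact interval $J\subset(0,\infty)$ with 1 in its interior. Fix a sample path on which the preceding conclusions hold. The vectors $w^t,p^t,r^t,s^t$ are bounded. By (12) and (13), the functions $e_t$ are Lipschitz on $J$, uniformly in $t$. Moreover, $N_t\to0$ implies $\langle r^t,s^t\rangle\to0$.

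*Step 1: $e_t(1)\to0$.* Otherwise, along a subsequence, $\|e_t(\mu)\|$ is bounded away from zero on a fixed neighborhood of 1. For these $t$, the last term of $N_t$ is at least a fixed positive multiple of $\xi_t^2$, whatever value $\lambda_t$ takes in $J$. Since $E_tN_t\to0$, along the subsequence

$$E_t\xi_t^2=E_t\lambda_t^2+E_t\lambda_t^{-2}-2\to0.$$

By (A2), each of these two second moments is at least $(E_t\lambda_t)(E_t\lambda_t^{-1})\ge1$, so both tend to 1. Then $R_t\to0$ forces $r^t,s^t\to0$ along the subsequence, which contradicts (12).

*Step 2: $e_t(\lambda_t)\to0$.* Suppose that $\|e_t(\lambda_t)\|$ is bounded away from zero along a subsequence. By Step 1 and the Lipschitz bound, so is $|\lambda_t-1|$. By the Lipschitz bound again, so is the last term of $N_t$. This is impossible.

*Step 3: the residuals vary slowly.* Change variables on this sample path so that $H^\infty=I$. Step 2 and the definitions give

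$$y^{t+1}-y^t=s^t/\lambda_t+o(1),\qquad q^{t+1}-q^t=\lambda_tr^t+o(1),$$

$$\lambda_t(r^{t+1}-r^t)+(s^{t+1}-s^t)=o(1). \tag{16}$$

Monotonicity of $\partial f$ gives $\langle y^{t+2}-y^t,q^{t+2}-q^t\rangle\le0$. Hence

$$\frac{\lambda_{t+1}}{\lambda_t}\langle s^t,r^{t+1}\rangle+\frac{\lambda_t}{\lambda_{t+1}}\langle s^{t+1},r^t\rangle\le o(1). \tag{17}$$

For $i=0,1$, write $\pi_i:=p^{t+i}-p^{t+i-1}$ and $\omega_i:=w^{t+i}-w^{t+i-1}$. Sum the subgradient inequalities for $g$ around the points $w^{t-1},w^t,w^{t+1}$, once in each direction. The result is

$$\min\{\langle\pi_1,\omega_0\rangle,\langle\pi_0,\omega_1\rangle\}\ge-\langle\pi_0,\omega_0\rangle-\langle\pi_1,\omega_1\rangle=o(1).$$

Here $\pi_i=\lambda_{t+i-1}r^{t+i}+o(1)$ and $\omega_i=s^{t+i}/\lambda_{t+i-1}+o(1)$. Both inner products in (17) thus have nonnegative lower limit, so both tend to zero. It follows that $\langle r^{t+1}-r^t,s^{t+1}-s^t\rangle\to0$. Squaring (16) gives $r^{t+1}-r^t\to0$ and $s^{t+1}-s^t\to0$.

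*Step 4: conclusion.* For each fixed $n$, Step 3 yields

$$p^{t+n}-p^t=\Big(\sum_{i=t}^{t+n-1}\lambda_i\Big)r^t+o(1),\qquad w^{t+n}-w^t=\Big(\sum_{i=t}^{t+n-1}\lambda_i^{-1}\Big)s^t+o(1).$$

The left sides are bounded independently of $n$. Thus $\limsup_t(\|r^t\|+\|s^t\|)=O(1/n)$, and $n$ is arbitrary. $\blacksquare$

### 4.3 Convergence of the iterates

*Proof of Theorem 3.2.* As in Combettes and Pesquet [4], apply Lemma 4.2 simultaneously to a countable dense subset of $\mathcal S$. Almost surely, $(w^t,p^t)$ is bounded, and its distance to each point of that subset converges in the norm defined by $\operatorname{diag}(H^\infty,(H^\infty)^{-1})$. By the triangle inequality, the same holds for every point of $\mathcal S$.

Let $(\bar w,\bar p)$ be a weak cluster point, and let $f^*,g^*$ be the convex conjugates. By (7),

$$f(y^t)+f^*(-q^t)+g(w^t)+g^*(p^t)=\langle p^t,w^t\rangle-\langle q^t,y^t\rangle\to0.$$

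Weak lower semicontinuity gives

$$[f(\bar w)+f^*(-\bar p)+\langle\bar p,\bar w\rangle]+[g(\bar w)+g^*(\bar p)-\langle\bar p,\bar w\rangle]\le0.$$

Both brackets are nonnegative, so both vanish and $(\bar w,\bar p)\in\mathcal S$.

Opial's lemma [13] says that a sequence converges weakly if its distance to every point of a nonempty set converges and all its weak cluster points lie in that set. This proves (i) and (iii).

By (6) and (7),

$$-\langle p^*,r^t\rangle\le G_1(x^t)+G_2(z^t)-\mathrm{opt}\le-\langle p^t,r^t\rangle-\langle s^t,y^t-w^*\rangle,$$

which proves (ii).

For (iv), let $\bar x$ be a minimizer for the penalty $\Lambda$, and put $y=A\bar x+b$. Then $-\bar p-\Lambda(y-\bar w)\in\partial f(y)$ and $G_1(\bar x)=f(y)$. Since $-\bar p\in\partial f(\bar w)$, monotonicity gives $y=\bar w$. In the same way, a minimizer $\bar z$ satisfies $B\bar z=\bar w$ and $G_2(\bar z)=g(\bar w)$. The pair is feasible and has value $\mathrm{opt}$. $\blacksquare$

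*Proof of Corollary 3.3.* (i) Write $H^t=H$. The sums

$$\sum_{t=1}^T\lambda_tr^{t+1}=H^{-1}(p^{T+1}-p^1)\qquad\text{and}\qquad\sum_{t=1}^T\lambda_tF_{t+1}$$

are bounded by Lemma 4.2. Since $E_t\lambda_t\ge1$ and $E_t\lambda_t^2\le2$, the strong law for martingales gives $\liminf_TT^{-1}\sum_{t=1}^T\lambda_t\ge1$. The assertion follows from Jensen's inequality and (6).

(ii) Let $\mathcal K(r,s)$ be the set of pairs $(Bz,p)$ such that, for some $x$,

$$-A^T(p+s)\in\partial G_1(x),\qquad B^Tp\in\partial G_2(z),\qquad Ax+b-Bz=r.$$

The graph of $\mathcal K$ is a finite union of polyhedra. For such a map, Robinson's theorem [16] says that every point of $\mathcal K(r,s)$ lies within a constant times $\|(r,s)\|$ of $\mathcal K(0,0)$, once $(r,s)$ is small. Here $\mathcal K(0,0)\subset\mathcal S$ and $(w^t,p^t)\in\mathcal K(r^t,s^t)$.

Let $\underline W_t$ be the infimum of $W_t$ over $\mathcal S$. Put $c_t:=\min\{\frac12,R_t/\underline W_t\}$, with $c_t=\frac12$ if $\underline W_t=0$. Robinson's bound and $M<2$ give $\liminf c_t>0$ almost surely.

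Drop $N_t$ from (8), take the infimum over $\mathcal S$, and then take conditional expectations. This shows that

$$X_t:=\underline W_t\Big/\Big(\Theta_t\prod_{1\le i<t}(1-c_i)\Big)$$

satisfies $E_tX_{t+1}\le X_t$, so it is almost surely bounded. Hence $r^t$ and $s^t$ decay geometrically. By the Borel–Cantelli lemma, $\lambda_t^{\pm1}\le t$ for all large $t$. The increments of $w^t$ and $p^t$ therefore decay geometrically too. $\blacksquare$

## 5 Divergence of the method

In each example the iterates follow a slow, lightly damped oscillation, which the changes of penalty amplify. This is the classical mechanism of parametric resonance; see [1] for random oscillators and [3] for a recent occurrence in primal-dual learning. The correction terms used below follow the perturbed test function method [11].

### 5.1 Two lines in the plane

For $k>0$, let $(\mathbf P_k)$ be problem (2) in $\mathbb R^2$ with $A=B=I$ and $b=0$, where $G_1$ and $G_2$ are the indicator functions of the lines $\{x_2=kx_1\}$ and $\{z_2=0\}$. The origin is a saddle point. Under the penalty $\lambda I$, the form $z=(w,0)$, $p=(0,v)$ is preserved, and

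$$w^+=\frac{w-kv/\lambda}{1+k^2},\qquad v^+=\frac{v+k\lambda w}{1+k^2}. \tag{18}$$

We start from $(w,v)=(1,0)$.

*Proof of Proposition 3.1.* Let $\theta=\pi/(2n)$ with $n\ge2$, and let $k=\tan\theta$. In the coordinates $(w,v/\lambda)$, the map (18) is $\cos\theta$ times a rotation by $\theta$. So $n$ steps send $(w,v)$ to $\cos^n\theta\,(-v/\lambda,\lambda w)$.

Take $n$ steps with $\lambda=\kappa$, followed by $n$ steps with $\lambda=1$. These multiply $(1,0)$ by $-\kappa\cos^{2n}\theta$, whose modulus exceeds 1 for large $n$. $\blacksquare$

### 5.2 A common factor with large second moments

Let the factors be as in Theorem 3.4, and put $\Sigma:=E\xi_0^2=2\bar M-2$. Write $(w,v)=\sqrt V(\cos\phi,\sin\phi)$, and define

$$\Gamma(\beta):=\beta\Big(\frac{(1+\beta)\Sigma}4-1\Big).$$

**Lemma 5.1 (Joint moments)** *Fix distinct $\omega_1,\omega_2>0$ and real $\beta_1,\beta_2$. Run $(\mathbf P_{h\omega_1})$ and $(\mathbf P_{h\omega_2})$ with the same factors, and put $\bar\Gamma:=\omega_1^2\Gamma(\beta_1)+\omega_2^2\Gamma(\beta_2)$. As $h\downarrow0$, uniformly in $t$,*

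$$E\big[V_{1,t}^{\beta_1}V_{2,t}^{\beta_2}\big]=(1+O(h))\exp\big(t\,[h^2\bar\Gamma+O(h^3)]\big).$$

*Proof.* By (18), uniformly in $\phi$ and in the bounded factor,

$$V^+/V=1+k\xi\sin2\phi+k^2(\lambda^2\cos^2\phi+\lambda^{-2}\sin^2\phi-2)+O(k^3),$$

$$\phi^+-\phi=k(\lambda\cos^2\phi+\lambda^{-1}\sin^2\phi)+O(k^2).$$

In particular, $E_t[\phi^+-\phi]=kE\lambda_0+O(k^2)$.

Let $\Pi:=V_1^{\beta_1}V_2^{\beta_2}$. The expansion of $E_t[\Pi^+/\Pi]$ has no term of order $h$. Its coefficient of $h^2$ is

$$\sum_{i=1}^2\omega_i^2\Big[\beta_i\big(E\lambda_0^2\cos^2\phi_i+E\lambda_0^{-2}\sin^2\phi_i-2\big)+\frac{\beta_i(\beta_i-1)}2\Sigma\sin^22\phi_i\Big]+\beta_1\beta_2\omega_1\omega_2\Sigma\sin2\phi_1\sin2\phi_2.$$

This equals $\bar\Gamma+\psi(\phi_1,\phi_2)$, where $\psi$ is a linear combination of $\cos2\phi_i$, $\cos4\phi_i$ and $\cos2(\phi_1\pm\phi_2)$. Since $\omega_1\pm\omega_2\ne0$, there is a trigonometric polynomial $\chi$ with

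$$(E\lambda_0)(\omega_1\partial_1+\omega_2\partial_2)\chi=-\psi.$$

Set $U:=\Pi(1+h\chi)$. Then

$$E_tU^+/\Pi=(1+h\chi)\big(1+h^2(\bar\Gamma+\psi)\big)-h^2\psi+O(h^3).$$

Thus $E_tU^+=(1+h^2\bar\Gamma+O(h^3))U$, with a deterministic bound on the error. Iterate this relation and use $U=(1+O(h))\Pi$. $\blacksquare$

*Proof of Theorem 3.4.* If $\bar M>2$, then $\Gamma(1)>0$. Lemma 5.1 with exponents $(1,0)$ and small $h$ gives (i).

If $\bar M>3$, then $\Gamma(\beta)<0$ for some $\beta<0$. For small $h$ we get $\sum_tEV_t^\beta<\infty$, which gives (iii).

For (ii), fix $j\ge1$ and choose $T$ with $e^{\Gamma(1)T}\ge3\cdot4^j$. Choose an integer $n>e^{4\Gamma(2)T}$ and distinct $\omega_1,\dots,\omega_n\in[1,2]$. Let $X_i$ be the value of $V$ for $(\mathbf P_{h\omega_i})$ at iteration $\lfloor T/h^2\rfloor$. As $h\downarrow0$, Lemma 5.1 gives

$$EX_i\to e^{\omega_i^2\Gamma(1)T},\qquad EX_i^2\to e^{\omega_i^2\Gamma(2)T},\qquad \operatorname{Cov}(X_i,X_l)\to0\quad(i\ne l).$$

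For small $h$, the average of the $X_i$ therefore has mean at least $2\cdot4^j$ and variance at most 1. By Chebyshev's inequality, it is at least $4^j$ with probability at least $1-16^{-j}$.

Multiply the starting points of these $n$ problems by $(2^jn)^{-1/2}$. This group of problems has initial squared norm $2^{-j}$. With the stated probability, its squared norm later reaches $2^j$.

Now take the orthogonal sum of the groups over all $j$. The starting point lies in $\ell^2$, the functions $G_1$ and $G_2$ are indicators of closed subspaces, and the iteration acts on each plane separately. By the Borel–Cantelli lemma, the iterates are almost surely unbounded. $\blacksquare$

### 5.3 Separate fluctuations of the entries

We join two variables by a convex term whose curvature depends on the phase of the oscillation. When the ratio of their penalties is random, this curvature affects the mean speed of their sum.

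*Proof of Theorem 3.5.* Write $\Lambda_1,\Lambda_2,\dots$ for the diagonal entries in a generic iteration, numbered so that $\Lambda_1/\Lambda_2$ is not constant. It suffices to treat $m=3$. Each further coordinate can be given the term $\frac12x_i^2$ in $G_1$ and started at zero.

*Step 1: constants.* Put $\sigma:=\Lambda_1^{-1}+\Lambda_2^{-1}$ and $\tau:=\Lambda_1^{-1}-\Lambda_2^{-1}$. For $\gamma>0$ define

$$\beta(\gamma):=\frac{E[\tau/(\sigma+\gamma)]}{E[\sigma/(\sigma+\gamma)]},\qquad \nu(\gamma):=E\sigma-E\frac{\tau^2}{\sigma+\gamma}-\gamma\beta(\gamma)\,E\frac{\tau}{\sigma+\gamma}.$$

Both functions are smooth. Since $|\tau|<\sigma$, we have $\nu(\gamma)>E[\sigma-(\sigma^2+\gamma\sigma)/(\sigma+\gamma)]=0$. Since $\tau/\sigma$ is not constant, the Cauchy–Schwarz inequality is strict in

$$\nu(0+)=E\sigma-E[\tau^2/\sigma]<E\sigma-(E\tau)^2/E\sigma=\nu(\infty).$$

We can therefore fix $\gamma_0$ with $\nu'(\gamma_0)>0$.

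Let $\sigma_{\min}>0$ and $\tau_{\max}$ be constants with $\sigma\ge\sigma_{\min}$ and $|\tau|\le\tau_{\max}$. Choose $C>0$ such that

$$\frac{C+\tau_{\max}}{1+\sigma_{\min}/(2\gamma_0)}<C. \tag{19}$$

*Step 2: the problem.* Let $\chi$ be smooth, compactly supported, and equal to 1 on a neighborhood of $[0,C^2]$. Define

$$P(X,Y,c):=\frac{c^2XY}{X^2+Y^2}\,\chi\Big(\frac{c^2}{X^2+Y^2}\Big),$$

with $P=0$ when $X=Y=0$. This function is even in $c$, homogeneous of degree two, and smooth away from the origin. Its gradient is therefore Lipschitz.

With $a:=x_1+x_2$, $c:=x_1-x_2$ and $0<k\le1$, let

$$L(x_1,x_2,v):=kav+\frac{k^2}2(a^2-v^2)+\frac{c^2}{2\gamma_0}+\varepsilon P(ka,kv,c).$$

Write $(a,v)=\rho(\cos\phi,\sin\phi)$, and define $\gamma(\phi)$ by $1/\gamma(\phi)=1/\gamma_0+\varepsilon\sin2\phi$. Fix $\varepsilon>0$, independent of $k$, so small that:

- $\gamma(\phi)$ stays in an interval around $\gamma_0$ on which $\nu'>0$;
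- $\varepsilon\nabla P$ has Lipschitz constant at most $\frac12\min\{1,1/\gamma_0\}$.

Then $L$ is strongly convex in $(x_1,x_2)$ and strongly concave in $v$. Its partial derivatives in the coordinates $(a,c,v)$ satisfy

$$L_a=kv+O(k^2\rho+k|c|),\qquad L_v=ka+O(k^2\rho+k|c|),\qquad L_c=c/\tilde\gamma, \tag{20}$$

where $\tilde\gamma\in[\frac23\gamma_0,2\gamma_0]$ depends on the point. If $\rho>0$ and $|c|\le Ck\rho$, we may take $\tilde\gamma=\gamma(\phi)$. Here and below, implied constants are deterministic and independent of $k$.

Take $A=B=I$, $b=0$, let $G_2$ be the indicator function of $\{z_3=0\}$, and let

$$G_1(x):=\max_v\ \{L(x_1,x_2,v)-vx_3\}.$$

The maximizer is the unique $v$ with $L_v=x_3$, and $\nabla G_1(x)=(L_{x_1},L_{x_2},-v)$.

The map $(L_{x_1},L_{x_2},-L_v)$ is strongly monotone and Lipschitz, and it vanishes at the origin. Consequently $\langle\nabla G_1(x)-\nabla G_1(x'),x-x'\rangle$ dominates a positive multiple of $\|(x_1,x_2,v)-(x_1',x_2',v')\|^2$. It therefore also dominates positive multiples of $\|x-x'\|^2$ and of $\|\nabla G_1(x)-\nabla G_1(x')\|^2$. Thus $G_1$ is strongly convex with Lipschitz gradient, with moduli depending on $k$. The origin is a saddle point, so the problem is admissible.

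Start from $z^0=(1,1,0)$ and $p^0=0$. The iterates keep the form $z=(z_1,z_2,0)$, $p=(0,0,v)$. With $a=z_1+z_2$ and $c=z_1-z_2$, the optimality conditions become

$$a^+-a=-\sigma L_a^+-\tau L_c^+,\qquad c^+-c=-\tau L_a^+-\sigma L_c^+,\qquad v^+-v=\Lambda_3L_v^+. \tag{21}$$

The derivatives are evaluated at the new point.

*Step 3: an invariant region.* We claim that, for small $k$, every step preserves the conditions $\rho>0$ and $|c|\le Ck\rho$. They hold initially.

By monotonicity of $(L_{x_1},L_{x_2},-L_v)$, a step does not increase $\Lambda_1z_1^2+\Lambda_2z_2^2+v^2/\Lambda_3$, where the entries are those of that step. Thus $\rho^++|c^+|=O(\rho)$, and (20) gives $L_a^+,L_v^+=O(k\rho)$. The middle equation of (21) reads

$$c^+=\frac{c-\tau L_a^+}{1+\sigma/\tilde\gamma^+}, \tag{22}$$

so $c^+=O(k\rho)$. All increments in (21) are therefore $O(k\rho)$. Using (20) again, we find

$$L_a^+=kv+O(k^2\rho),\qquad L_v^+=ka+O(k^2\rho),\qquad \rho^+=(1+O(k))\rho.$$

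Now (19) and (22) give $|c^+|\le Ck\rho^+$ for small $k$, as claimed.

*Step 4: the mean increment.* Write $\gamma=\gamma(\phi)$. By Step 3, $\tilde\gamma^+=\gamma(\phi^+)=\gamma+O(k)$. Hence (22) gives $L_c^+=(c-k\tau v)/(\sigma+\gamma)+O(k^2\rho)$. Up to errors $O(k^2\rho)$,

$$a^+-a=-k\sigma v-\frac{\tau(c-k\tau v)}{\sigma+\gamma},\qquad c^+-c=-\frac{k\gamma\tau v+\sigma c}{\sigma+\gamma}.$$

Put $\tilde a:=a-\beta(\gamma(\phi))c=a+O(k\rho)$. Its increment is $(a^+-a)-\beta(\gamma)(c^+-c)+O(k^2\rho)$. By the definition of $\beta$, the terms in $c$ cancel in expectation. With $\bar\Lambda:=E\Lambda_3$, we obtain

$$E_t[\tilde a^+-\tilde a]=-k\nu(\gamma(\phi))v+O(k^2\rho),\qquad E_t[v^+-v]=k\bar\Lambda a+O(k^2\rho). \tag{23}$$

*Step 5: growth.* Consider the planar system $\dot a=-\nu(\gamma(\phi))v$, $\dot v=\bar\Lambda a$. Its angular velocity is

$$\omega(\phi)=\bar\Lambda\cos^2\phi+\nu(\gamma(\phi))\sin^2\phi>0.$$

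The quadratic form $Q:=\bar\Lambda a^2+\nu(\gamma_0)v^2$ satisfies

$$\dot Q=2\bar\Lambda\,[\nu(\gamma_0)-\nu(\gamma(\phi))]\,av.$$

The bracket has the sign of $av$. Hence $\dot Q/Q=\psi(\phi)$ for a smooth function $\psi\ge0$ that is not identically zero.

Choose $\alpha>0$ with $\int_0^{2\pi}(\psi-\alpha)/\omega\,d\phi=0$, and let $\zeta$ be a periodic primitive of $(\psi-\alpha)/\omega$. The function $U(a,v):=e^{\zeta(\phi)}/Q$ is positive, smooth away from the origin, and homogeneous of degree $-2$. Along the planar system it satisfies $\dot U=-\alpha U$.

Let $U_t$ be the value of $U(\tilde a,v)$ at iteration $t$. Taylor's formula and (23) give

$$E_tU_{t+1}=(1-\alpha k+O(k^2))U_t\le(1-\alpha k/2)U_t$$

for a sufficiently small fixed $k$. Thus $E\sum_t(1+\alpha k/4)^tU_t<\infty$. Since $U_t$ is comparable to $\rho_t^{-2}$, almost surely $\rho_t\to\infty$ geometrically. $\blacksquare$

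### 5.4 The exact conditions

*Proof of Corollary 3.6.* Part (ii) follows from Theorems 3.2 and 3.4(ii).

For part (i), note that if $\Lambda^t=\lambda_tH$, then $\lambda_t$ and $1/\lambda_t$ have the same law. If also $E\lambda_t^2\le2$, Theorem 3.2 applies, and (15) gives $EW_t\le EW_1$. The last quantity is finite, since $W_1$ depends continuously on the bounded factor $\lambda_0$.

Conversely, suppose that the first assertion of (i) holds. By Theorem 3.5 all ratios of entries are constant, so $\Lambda^t=\lambda_tH$. Suppose that $E\lambda_t^2>2$. Take the functions of Theorem 3.4(i), and let $A=B$ consist of the first two columns of $H^{-1/2}$. Then $A^THA=I$, so $(z^t,A^Tp^t)$ follows the iteration of that theorem. It is unbounded in mean square, which is a contradiction. $\blacksquare$

## 6 Application to the Block-Angular Problem

The three splittings of [5] are listed below. In each, $G_2$ is the indicator function of the set shown.

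| Splitting | $G_1$ | Set defining $G_2$ | Constraints in (2) |
|---|---|---|---|
| (**ARP**) | $\sum h_{[i]}(x_{[i]})$, restricted to $D_{[i]}x_{[i]}\le\tilde d_{[i]}$ | $\sum d_{[i]}=d$ | $x_{[i]}=y_{[i]}$, $\tilde d_{[i]}=d_{[i]}$ |
| (**RP**) | $\sum h_{[i]}(x_{[i]})$ | $\sum d_{[i]}\le d$ | $D_{[i]}x_{[i]}=d_{[i]}$ |
| (**AP**) | $\sum h_{[i]}(x_{[i]})$ | $\sum D_{[i]}y_{[i]}\le d$ | $x_{[i]}=y_{[i]}$ |

Multiplying the penalty matrices of [5] by a common scalar preserves both the decomposition by blocks and the form of the coordination step.

**Theorem 6.1 (Convergence of the three splittings)** *Let (**CBA**) be solvable, and let the penalties satisfy the assumptions of Theorem 3.2. For (**RP**), assume also that the block subproblems are solvable; this is automatic for (**LQ**). Then, almost surely:*

*(i) For (**ARP**) and (**AP**), the activities $x^t_{[i]}$ converge to a solution of (**CBA**).*

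*(ii) For (**RP**), the vectors $D_{[i]}x^t_{[i]}$ converge to limits whose sum is at most $d$, and the objective converges to its optimal value.*

*(iii) For (**LQ**) with $M<2$, the vectors in (i) and (ii) converge R-linearly.*

*Proof.* Each splitting minimizes a finite convex function subject to polyhedral constraints. Subdifferentials add for a finite convex function and indicators of intersecting polyhedra [17, Theorem 23.8]. A solution therefore yields a saddle point.

All subproblems are strongly convex, except possibly the first subproblem of (**RP**). That subproblem is bounded below, because $f$ has an affine minorant. For (**LQ**) it is thus a quadratic program bounded below on a nonempty polyhedron, and such a program attains its minimum [6].

Theorem 3.2 now gives (ii). It also gives (i), since for those splittings $A=B=I$, so that $f=G_1$, $g=G_2$, and $\bar w$ minimizes their sum. For (**LQ**), the graphs of $\partial G_1$ and $\partial G_2$ are finite unions of polyhedra, and Corollary 3.3(ii) gives (iii). $\blacksquare$

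## Conclusions

Bounded penalties alone do not make the ADI method converge. On admissible convex problems, however, the method tolerates a persistent common random factor that satisfies (A2) with $M<2$, or with $M=2$ if the factor is bounded. This constant is optimal in the senses of Theorem 3.4. With at least three constraints, a common factor is the only bounded i.i.d. fluctuation of diagonal penalties that can work on all problems.

Two questions remain open here for bounded i.i.d. factors. First, when the two second moments differ, our sufficient condition bounds their maximum, while our necessary condition bounds their average. Second, suppose one asks only for almost sure convergence on finite-dimensional problems, without a mean-square bound. Then the results do not decide the symmetric laws with $2<E\lambda^2\le3$.

## References

[1] L. Arnold, G. Papanicolaou, and V. Wihstutz. Asymptotic analysis of the Lyapunov exponent and rotation number of the random oscillator and applications. *SIAM Journal on Applied Mathematics*, 46:427–450, 1986.

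[2] F. Atenas, H.H. Bauschke, M.N. Dao, and M.K. Tam. Relocated fixed-point iterations with applications to variable stepsize resolvent splitting. arXiv:2507.07428, 2025.

[3] M. Baelde. Parametric resonance in primal-dual learning for slowly non-stationary constrained MDPs. arXiv:2610.23788, 2026.

[4] P.L. Combettes and J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM Journal on Optimization*, 25:1221–1248, 2015.

[5] R. De Leone, R.R. Meyer, and S. Kontogiorgis. Alternating direction splittings for block-angular parallel optimization. Computer Sciences Technical Report 1217, University of Wisconsin–Madison, 1994.

[6] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

[7] B.S. He, L.-Z. Liao, D. Han, and H. Yang. A new inexact alternating directions method for monotone variational inequalities. *Mathematical Programming*, 92:103–118, 2002.

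[8] B.S. He, H. Yang, and S.L. Wang. Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. *Journal of Optimization Theory and Applications*, 106:337–356, 2000.

[9] F. Iutzeler, P. Bianchi, P. Ciblat, and W. Hachem. Asynchronous distributed optimization using a randomized alternating direction method of multipliers. arXiv:1303.2837, 2013.

[10] S. Kontogiorgis and R.R. Meyer. A variable-penalty alternating directions method for convex optimization. *Mathematical Programming*, 83:29–53, 1998.

[11] H.J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

[12] D.A. Lorenz and Q. Tran-Dinh. Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence. *Computational Optimization and Applications*, 74:67–92, 2019.

[13] Z. Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bulletin of the American Mathematical Society*, 73:591–597, 1967.

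[14] P. Patrinos, L. Stella, and A. Bemporad. Douglas–Rachford splitting: complexity estimates and accelerated variants. In *Proceedings of the 53rd IEEE Conference on Decision and Control*, 2014.

[15] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press, 1971.

[16] S.M. Robinson. Some continuity properties of polyhedral multifunctions. *Mathematical Programming Study*, 14:206–214, 1981.

[17] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[18] S.Y. Xiao and M. Razaviyayn. Online penalty parameter adaptation for ADMM: from convex theory to nonconvex AI workloads. arXiv:2612.08436, 2026.

[19] A. Zaupa and M. Johansson. Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation. arXiv:2612.18827, 2026.
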